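# Threshold Analysis of the Rank-Restricted Soft SVD Algorithm with Changing Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rank-Restricted Soft SVD (RRSS) algorithm of Hastie et al. soft-thresholds the leading singular values of a matrix by alternating ridge regressions. Its convergence theory assumes that the matrix and the threshold $\lambda$ are fixed, which fails under warm starts, resampling and imputation. We determine what the algorithm computes when its inputs change. For stationary ergodic inputs it thresholds Lyapunov exponents. The number of surviving components is the number of exponents above $\log\lambda$, up to the rank restriction, and soft thresholding is replaced by an exact identity for a determinant. For a low-rank matrix with resampled Gaussian noise, this halves the threshold needed to remove the noise components. For slowly varying inputs the algorithm can fail to track the soft SVD, however slow the variation, and we find its limit exactly. Along a decreasing regularization path it keeps only the singular values that exceed the geometric mean of all thresholds used so far. We prove the same delay law, locally, for matrix completion by softImpute-ALS. The proofs rest on an order-preserving property of the iteration and a two-sided comparison with a linear one.

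**Key words.** soft SVD, matrix completion, regularization path, Lyapunov exponents, delayed bifurcation

**AMS subject classifications.** 65F55, 15A83, 37H15

## 1. The Rank-Restricted Soft SVD with Changing Inputs

Given $X\in\mathbb R^{n\times m}$, a rank $r\le p\equiv\min\{m,n\}$ and a threshold $\lambda>0$, the RRSS problem is

$$\min_{A\in\mathbb R^{n\times r},\,B\in\mathbb R^{m\times r}}\ \tfrac12\|X-AB^\top\|_F^2+\tfrac\lambda2\left(\|A\|_F^2+\|B\|_F^2\right).\tag{1.1}$$

If $X=\sum_i s_iu_iv_i^\top$ is an SVD, an optimal product is

$$AB^\top=\sum_{i\le r}(s_i-\lambda)^+u_iv_i^\top.\tag{1.2}$$

Hastie et al. [11] compute it by alternating ridge regressions, each followed by the SVD of a matrix with $r$ columns. Panagoda, Berry and Antil [15] analyzed this method for fixed $X$ and $\lambda$. They showed that the signs of the singular vectors must be chosen consistently. They also reduced the evolution of each singular value to the scalar map

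$$d\mapsto \frac{s\,d}{d+\lambda}\tag{1.3}$$

plus a perturbation that decays to zero.

In the intended applications the inputs move. The threshold is lowered along a path with warm starts [12], and in matrix completion $X$ is imputed again after every regression [11]. The data may also drift or be resampled. This leads to Algorithm 1, and to the question of this paper: *which components does the algorithm keep when its inputs do not settle down?*

> **Algorithm 1.** RRSS with changing inputs
>
> **Inputs:** $n\times m$ matrices $X_0,X_1,\dots$, thresholds $\lambda_0,\lambda_1,\dots>0$, and a rank $r$
>
> **Outputs:** fitted matrices $Z_1,Z_2,\dots$
>
> Set $D=I$ and $A=U_0$, a uniformly random $n\times r$ orthonormal matrix.
>
> For $k=0,1,2,\dots$
>
> - If $k$ is even, set $B\leftarrow X_k^\top A(D^2+\lambda_kI)^{-1}$ and $Z_{k+1}=AB^\top$. Compute the SVD $BD=USV^\top$, and set $D\leftarrow S^{1/2}$, $B\leftarrow UD$.
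> - If $k$ is odd, set $A\leftarrow X_kB(D^2+\lambda_kI)^{-1}$ and $Z_{k+1}=AB^\top$. Compute the SVD $AD=USV^\top$, and set $D\leftarrow S^{1/2}$, $A\leftarrow UD$.

One might expect $Z_k$ to stay near the soft SVD of $X_k$, at least when the inputs move slowly. We will show that this is false, and we will find the actual limits.

We know of no earlier analysis of this question. Results on the noisy power method [10] control the subspaces spanned by $A$ and $B$, but not which components survive the thresholding. The closest work concerns the Kalman filter without model noise, whose covariance collapses onto the unstable and neutral Lyapunov directions [9, 4]. The analysis in [4] uses a closed-form solution of the Riccati equation, and assumes nonsingular matrices and distinct exponents. No such closed form is available here, and we allow rectangular inputs, repeated exponents and exponents at the threshold. Loss of rank caused by noise has also been shown for stochastic gradient descent on regularized linear networks [18].

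For slow inputs, the mechanism is the delayed loss of stability known from differential equations [13] and maps [1]. A related integral condition governs gradient flow from small initialization [16]. Our contribution there is the exact law for the matrix iteration, including the case where the input depends on the iterate.

### 1.1. The Iteration

Let $C_k=X_k^\top$ for even $k$ and $C_k=X_k$ for odd $k$. With $S_k$ denoting the current value of $D^2$, step $k$ computes the SVD

$$U_{k+1}S_{k+1}V_{k+1}^\top=C_kU_kS_k(S_k+\lambda_kI)^{-1},\tag{1.4}$$

where $V_{k+1}$ is an $r\times r$ orthogonal matrix. Put $P_k=U_kS_kU_k^\top$, which equals $AA^\top$ or $BB^\top$ according to the parity of $k$. With $f_\lambda(t)=t/(t+\lambda)$ we have

$$P_{k+1}^2=C_k\,f_{\lambda_k}(P_k)^2\,C_k^\top,\qquad Z_{k+1}=\begin{cases}f_{\lambda_k}(P_k)X_k,&k\text{ even},\\ X_kf_{\lambda_k}(P_k),&k\text{ odd}.\end{cases}\tag{1.5}$$

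These quantities do not depend on the signs chosen in the SVDs. Our results therefore apply equally to the algorithm of [11] and to its modification in [15]. We will also use (1.5) with other positive semidefinite starting matrices $P_0$.

We write $d_1(k)\ge d_2(k)\ge\cdots$ for the eigenvalues of $P_k$, which are the singular values of $Z_k$. We set

$$\Phi_k=C_{k-1}\cdots C_0,\qquad \Lambda_k=\lambda_0\cdots\lambda_{k-1}.$$

Unmarked norms are Euclidean or spectral, and $s_i(M)$ is the $i$-th singular value, taken to be zero beyond the dimensions of $M$. Finally, $\operatorname{vol}(M)=\det(M^\top M)^{1/2}$ and $\Pi^\perp=I-\Pi$.

### 1.2. Overview

In Section 2 we prove two estimates that hold for arbitrary inputs. In Section 3 we fix $\lambda$ and take stationary ergodic inputs with Lyapunov exponents $\gamma_1\ge\gamma_2\ge\cdots$. Theorem 3.2 gives

$$\frac1k\log d_i(k)\to\min\{0,\gamma_i-\log\lambda\},\qquad \frac1k\sum_{j<k}\log\det(S_j+\lambda I)\to\sum_{i\le r}\max\{\gamma_i,\log\lambda\}.$$

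The second formula generalizes the soft-thresholding rule $d_i+\lambda=\max\{s_i,\lambda\}$. Theorem 3.3 shows that the iterates approach a stationary sequence that does not depend on the initialization. Theorem 3.4 evaluates the exponents for a low-rank matrix with Gaussian noise.

In Section 4 the inputs follow a path $X(t),\lambda(t)$, traversed in $N\to\infty$ steps. Theorem 4.2 shows that, under a gap condition and apart from ties, the $i$-th term of (1.2) appears at time $t$ exactly when

$$\int_\tau^t\log\frac{s_i(u)}{\lambda(u)}\,du>0\quad\text{for every }\tau<t.$$

In Section 5 we turn to matrix completion. Theorem 5.2 shows that the same kind of integral determines how long the iterates follow a solution of too small a rank.

## 2. Comparison with a Linear Iteration

The map (1.3) is affine in $1/d$. For matrices this linearization is no longer exact, but it survives as a pair of inequalities. For $P\succeq0$ and $x\in\operatorname{ran}P$ define $\|x\|_P=\|P^\dagger x\|$, where $P^\dagger$ is the pseudoinverse. An *orbit* is a sequence $x_{j+1}=C_jx_j$ with $x_0\in\operatorname{ran}P_0$.

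**Lemma 2.1.** *We have $\operatorname{ran}P_k=\Phi_k\operatorname{ran}P_0$, and every orbit satisfies*

$$\frac{\|x_k\|_{P_k}}{\Lambda_k}\le\|x_0\|_{P_0}+\sum_{j<k}\frac{\|x_j\|}{\Lambda_{j+1}}.\tag{2.1}$$

*Every vector in $\operatorname{ran}P_k$ is the endpoint $x_k$ of an orbit for which*

$$\frac{\|x_k\|_{P_k}^2}{\Lambda_k^2}\ge\|x_0\|_{P_0}^2+\sum_{j<k}\frac{\|x_j\|^2}{\Lambda_{j+1}^2}.\tag{2.2}$$

*Proof.* Consider one step $P\mapsto P'$ with inputs $C,\lambda$, and let $M=Cf_\lambda(P)$. Since $P'^2=MM^\top$, we have $\operatorname{ran}P'=C\operatorname{ran}P$ and

$$\|y\|_{P'}=\min\{\|w\|:Mw=y\}.$$

The minimizing $w$ lies in $\operatorname{ran}P$. On this space the substitution $x=f_\lambda(P)w$ has inverse $w=x+\lambda P^\dagger x$. Hence

$$\|y\|_{P'}=\min\left\{\|x+\lambda P^\dagger x\|:\ x\in\operatorname{ran}P,\ Cx=y\right\}.\tag{2.3}$$

Because $x^\top P^\dagger x\ge0$,

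$$\|x\|^2+\lambda^2\|x\|_P^2\le\|x+\lambda P^\dagger x\|^2\le(\|x\|+\lambda\|x\|_P)^2.$$

Iterating the upper bound gives (2.1). Choosing minimizers in (2.3) backwards from $x_k$ and iterating the lower bound gives (2.2). ∎

The two bounds on $\|x_k\|_{P_k}$ differ by a factor of at most $\sqrt{k+1}$. The right side of (2.2) is the information form of a Kalman filter without model noise, which explains the connection with [4].

Lemma 2.1 determines exponential rates. To identify limits we also need a contraction. For $P,Q\succeq0$ with the same range $E\ne\{0\}$, define

$$\operatorname{rel}(P,Q)=\max_{0\ne x\in E}\left|\frac{\|x\|_P}{\|x\|_Q}-1\right|.$$

Part (c) below is a matrix counterpart of the scalar contraction in [15, Section 3]. The use of such contractions for random Riccati equations goes back to Bougerol [5].

**Lemma 2.2.** *Let $P',Q'$ be obtained from $P,Q\succeq0$ by one step of (1.5) with inputs $C,\lambda$.*

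*(a) If $P^2\preceq Q^2$, then $P'^2\preceq Q'^2$.*

*(b) $\|P'^2-Q'^2\|\le\lambda^{-2}\|C\|^2\|P^2-Q^2\|$.*

*(c) Suppose that $P,Q$ have the same range $E\ne\{0\}$ and that $C$ is injective on $E$. If $d$ is the smallest nonzero eigenvalue of $Q$, then*

$$\operatorname{rel}(P',Q')\le\frac{\lambda}{\lambda+d}\operatorname{rel}(P,Q).$$

*Proof.* We use that the square root preserves the order $\preceq$ and that inversion reverses it [3, Chapter V]. Let $g(G)=f_\lambda(G^{1/2})^2$. For $G\succ0$,

$$g(G)^{-1}=I+2\lambda G^{-1/2}+\lambda^2G^{-1}.$$

Thus $g$ preserves order, and by continuity it does so for all $G\succeq0$. This proves (a).

The scalar derivative is $g'(t)=\lambda(\sqrt t+\lambda)^{-3}\le\lambda^{-2}$. With $\epsilon=\|P^2-Q^2\|$ we obtain

$$g(P^2)\preceq g(Q^2+\epsilon I)\preceq g(Q^2)+\epsilon\lambda^{-2}I.$$

Exchanging $P$ and $Q$ gives (b).

For (c), restrict all matrices to $E$. Put $\delta=\operatorname{rel}(P,Q)$, $b_+=1+\delta$ and $b_-=(1-\delta)^+$, so that $b_-^2Q^{-2}\preceq P^{-2}\preceq b_+^2Q^{-2}$. Combining these inequalities with their square roots gives

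$$(I+\lambda b_-Q^{-1})^2\preceq(I+\lambda P^{-1})^2\preceq(I+\lambda b_+Q^{-1})^2.$$

For each eigenvalue $t\ge d$ of $Q$,

$$\left|\frac{1+\lambda b_\pm/t}{1+\lambda/t}-1\right|=\frac{\lambda|b_\pm-1|}{\lambda+t}\le\frac{\lambda\delta}{\lambda+d}.$$

By (2.3) and injectivity, $\|Cx\|_{P'}=\|(I+\lambda P^{-1})x\|$ for $x\in E$, and likewise for $Q$. This proves (c). ∎

## 3. Convergence for Stationary Inputs

In this section $\lambda_k=\lambda$. The pairs $(X_{2j},X_{2j+1})$, $j\in\mathbb Z$, form a stationary ergodic sequence that is independent of $U_0$, and $\mathbb E\log^+\|X_k\|<\infty$. Stationarity always refers to shifts by two steps. The moment condition implies that $\|C_k\|\le e^{o(k)}$ almost surely. The same bound holds for the iterates, since $\|P_{k+1}\|\le\|C_k\|$.

We use two standard theorems. First, the Furstenberg–Kesten theorem [8], applied to exterior powers, gives constants $\gamma_i\in[-\infty,\infty)$ with

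$$\gamma_i=\lim_{k\to\infty}\frac1k\log s_i(\Phi_k)\quad\text{a.s.},\qquad \sum_{i\le l}\gamma_i=\lim_{k\to\infty}\frac1k\,\mathbb E\log\|\wedge^l\Phi_k\|.$$

Second, we apply the multiplicative ergodic theorem for possibly singular matrices [7] to $X_{2j+1}X_{2j}^\top$. At each even time it splits $\mathbb R^n$ into subspaces, one for each distinct exponent, of dimension equal to its multiplicity. The splitting is a measurable, stationary function of the inputs. Nonzero vectors in each subspace have forward growth rate equal to its exponent. A subspace with finite exponent is mapped onto the corresponding subspace at the next even time.

Let $w_1,\dots,w_n$ be a basis adapted to the splitting at time $0$, with $w_i$ of rate $\gamma_i$. We assume throughout that $\gamma_r>-\infty$. For a constant input this says that $\operatorname{rank}X\ge r$. We first record a standard consequence of these theorems.

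**Lemma 3.1.** *Almost surely the following holds. Let $\mathcal L$ be a complement of $\operatorname{span}(w_{r+1},\dots,w_n)$. For $i\le r$, let $x^i$ be the vector of $\mathcal L$ in $w_i+\operatorname{span}(w_{r+1},\dots,w_n)$. Then all singular values of the matrix with columns $e^{-k\gamma_i}\Phi_kx^i$, $i\le r$, are $e^{o(k)}$.*

*Proof.* Put $x^i=w_i$ for $i>r$, and let $l\ge r$ be the number of finite exponents. The vectors $x^i$ form a basis, and $x^i$ has growth rate at most $\gamma_i$.

The norm $\|\wedge^l\Phi_k\|$ has rate $\gamma_1+\dots+\gamma_l$. Up to constant factors, it is the largest norm of the image of a wedge product of $l$ basis vectors. Every such image involving an index above $l$ decays faster than exponentially. Therefore $\Phi_kx^1\wedge\dots\wedge\Phi_kx^l$ has rate $\gamma_1+\dots+\gamma_l$.

It follows that the matrix with columns $e^{-k\gamma_i}\Phi_kx^i$, $i\le l$, has volume $e^{o(k)}$ and norm at most $e^{o(k)}$. All its singular values are then $e^{o(k)}$, and so are those of its first $r$ columns. ∎

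**Theorem 3.2.** *Almost surely, for every $i\le r$,*

$$\lim_{k\to\infty}\frac1k\log d_i(k)=\min\{0,\gamma_i-\log\lambda\},\tag{3.1}$$

*and*

$$\lim_{k\to\infty}\frac1k\sum_{j<k}\log\det(S_j+\lambda I)=\sum_{i\le r}\max\{\gamma_i,\log\lambda\}.\tag{3.2}$$

*Proof.* Almost surely Lemma 3.1 applies to $\mathcal L=\operatorname{ran}U_0$. In particular every $\Phi_k$ is injective on $\mathcal L$, so (2.1) and (2.2) both hold for every orbit. For $x_0=\sum_{i\le r}c_ix^i$ we have, uniformly in $c$,

$$\|x_j\|=e^{o(j)}\max_i|c_i|e^{j\gamma_i}.$$

Let $g_i=\max\{\gamma_i,\log\lambda\}$. Since $\max_{0\le j\le k}\lambda^{k-j}e^{j\gamma_i}=e^{kg_i}$, Lemma 2.1 gives

$$\|x_k\|_{P_k}=e^{o(k)}\max_i|c_i|e^{kg_i}.\tag{3.3}$$

In the coordinates $z_i=c_ie^{kg_i}$ this means

$$\frac{\|x_k\|}{\|x_k\|_{P_k}}=e^{o(k)}\,\frac{\|\operatorname{diag}(e^{k(\gamma_i-g_i)})\,z\|}{\|z\|}.$$

The min-max principle now gives (3.1).

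Next, (1.4) says that $C_jU_jS_j=U_{j+1}S_{j+1}V_{j+1}^\top(S_j+\lambda I)$. Iterating this identity and taking volumes, we find

$$\operatorname{vol}(\Phi_kU_0S_0)=\det S_k\prod_{j<k}\det(S_j+\lambda I).$$

The left side has rate $\sum_{i\le r}\gamma_i$ by Lemma 3.1, and $\det S_k$ has rate $\sum_{i\le r}(\gamma_i-g_i)$ by (3.1). This proves (3.2). ∎

Theorem 3.2 needs no gap between exponents. To describe the surviving part of the iterate, let

$$q=\#\{i\le r:\gamma_i>\log\lambda\}.$$

We construct the limit by starting in the remote past, as is usual for order-preserving random systems [6].

**Theorem 3.3.** *If $q=r$, assume that $\gamma_r>\gamma_{r+1}$. There is a solution $(P_k^*)_{k\in\mathbb Z}$ of (1.5), of rank $q$, which is a stationary function of the inputs alone, such that almost surely*

$$\frac1k\sum_{j<k}\min\{1,\|P_j-P_j^*\|\}\to0.\tag{3.4}$$

*If none of $\gamma_1,\dots,\gamma_r$ equals $\log\lambda$, then $\|P_k-P_k^*\|$ decays exponentially almost surely.*

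*Proof.* If $q=0$, set $P_k^*=0$. The last assertion then follows from (3.1), and only Step 3 is needed. Otherwise $\gamma_q>\gamma_{q+1}$. For even $k$, let $E_k$ be the sum of the subspaces belonging to $\gamma_1,\dots,\gamma_q$, and set $E_{k+1}=C_kE_k$. Then $C_k:E_k\to E_{k+1}$ is bijective for all $k$. Let $\Pi_k$ be the orthogonal projector onto $E_k$.

*Step 1: construction of $P^*$.* Let $J_k$ be the factor by which $C_k$ multiplies volume on $E_k$. The positive part of $\log J_k$ is integrable. Its time averages tend to the finite number $\gamma_1+\dots+\gamma_q$, by Lemma 3.1 with $q$ in place of $r$ and $\mathcal L=E_0$. By the ergodic theorem, $\log J_k$ is therefore integrable.

Since $\|(C_k|_{E_k})^{-1}\|\le\|C_k\|^{q-1}/J_k$, the Furstenberg–Kesten theorem applies to these inverses in reversed time. By stationarity, their growth rate equals that of $\|(\Phi_k|_{E_0})^{-1}\|$, which is $-\gamma_q$ by Lemma 3.1. Since $\gamma_q>\log\lambda$, every sequence $x_l\in E_l$ with $x_{l+1}=C_lx_l$ satisfies

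$$\sum_{l=-\infty}^{k-1}\lambda^{k-l-1}\|x_l\|<\infty.\tag{3.5}$$

Let $P^{(j)}$ be the solution started at time $-j$ from $\|C_{-j-1}\|\,\Pi_{-j}$. The matrix $P^{(j+1)}_{-j}$ has range $E_{-j}$ and norm at most $\|C_{-j-1}\|$. Hence $(P_k^{(j)})^2$ decreases in $j$, by Lemma 2.2(a). Call its limit $(P_k^*)^2$. The sequence $P^*$ is stationary, and it solves (1.5) by continuity.

Using $\|x_{-j}\|\le\|C_{-j-1}\|\|x_{-j-1}\|$ in (2.1), we see that $\|x_k\|_{P_k^{(j)}}$ is bounded by the sum (3.5) for all $j$. Thus $P_k^*$ has range exactly $E_k$.

*Step 2: no exponent at the threshold.* In this case $g_r=\max\{\gamma_r,\log\lambda\}>\gamma_{q+1}$. If $\|x_k\|_{P_k}\le1$, then $\|x_0\|\le e^{-kg_r+o(k)}$ by (3.3). The map $\Pi_k^\perp\Phi_k$ annihilates $w_1,\dots,w_q$, so its norm has rate at most $\gamma_{q+1}$. It follows that

$$\|\Pi_k^\perp P_k\|=\max\{\|\Pi_k^\perp x\|:\|x\|_{P_k}\le1\}$$

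decays exponentially.

Let $Q_k=(\Pi_kP_k^2\Pi_k)^{1/2}$. Then $\|P_k^2-Q_k^2\|\le2\|P_k\|\|\Pi_k^\perp P_k\|$ decays exponentially. By (3.1) and Weyl's inequality, the $q$-th eigenvalue of $Q_k$ is $e^{o(k)}$. In particular, $Q_k$ has range $E_k$ for all $k$ from some $k_0$ on.

Let $Q_k'$ be the result of applying step $k$ to $Q_k$. By Lemma 2.2(b), $\|Q_k'^2-Q_{k+1}^2\|$ decays exponentially. In view of the eigenvalue bound, so does $\epsilon_k=\operatorname{rel}(Q_{k+1},Q_k')$.

Put $\delta_k=\operatorname{rel}(Q_k,P_k^*)$ and $\rho_k=\lambda/(\lambda+s_q(P_k^*))$. Lemma 2.2(c) gives

$$\delta_{k+1}\le(1+\epsilon_k)\rho_k\delta_k+\epsilon_k.$$

The stationary variables $\log\rho_k$ are negative, and they are integrable because $\|P_k^*\|\le\|C_{k-1}\|$. Hence $\pi_k=\prod_{k_0\le j<k}(1+\epsilon_j)\rho_j$ equals $e^{-\kappa k+o(k)}$ for some $\kappa>0$. Therefore

$$\delta_k\le\pi_k\Big(\delta_{k_0}+\sum_{k_0\le j<k}\frac{\epsilon_j}{\pi_{j+1}}\Big)$$

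decays exponentially, and so does $\|P_k^2-P_k^{*2}\|$. The claim follows from $\|P-Q\|\le\|P^2-Q^2\|^{1/2}$, which holds because the square root preserves order.

*Step 3: an exponent at the threshold.* Now $q<r$ and $\gamma_{q+1}=\log\lambda$. Let $\hat P_k$ be the rank-$q$ run started from the first $q$ columns of $U_0$. Step 2 applies to this run and gives $\|\hat P_k-P_k^*\|\to0$. (For $q=0$ both matrices vanish.)

Lemma 2.2(a) gives $\hat P_k^2\preceq P_k^2$, and hence $\hat P_k\preceq P_k$. Thus

$$\beta_k=\log\det(I+P_k/\lambda)-\log\det(I+\hat P_k/\lambda)\ge0.$$

By (3.2), both terms have time average $\sum_{i\le q}(\gamma_i-\log\lambda)$, so $\beta_k$ has time average zero.

The eigenvalues of $(\hat P_k+\lambda I)^{-1}(P_k+\lambda I)$ are at least $1$ and have product $e^{\beta_k}$. Consequently

$$\|P_k-\hat P_k\|\le(e^{\beta_k}-1)(\|C_{k-1}\|+\lambda).$$

The frequency of times at which $\|C_{k-1}\|>M$ tends to zero as $M\to\infty$. This gives (3.4). ∎

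### 3.1. Perturbation by Gaussian Noise

Let $m=n$ and

$$X_k=X+\sigma n^{-1/2}G_k,$$

where the matrices $G_k$ are independent and have independent standard Gaussian entries. We fix $\sigma>0$, the rank $r_0$ of $X$ and its singular values $s_i$, and let $n$ grow.

For a single $X_k$, the noise singular values extend up to $2\sigma$, and each $s_i>\sigma$ is inflated to $s_i+\sigma^2/s_i$ [2]. The Lyapunov exponents behave instead like the eigenvalues of a nonsymmetric spiked matrix [17]. The case $X=0$ of the next theorem follows from Newman's formula [14].

**Theorem 3.4.** *For each fixed $i$, $\gamma_i\to\log\max\{s_i,\sigma\}$ as $n\to\infty$.*

*Proof.* By orthogonal invariance we may take $X$ diagonal. The $C_k$ are then independent copies of $C=X+\sigma n^{-1/2}G$. Write $\tau_i=\max\{s_i,\sigma\}$ and fix $l$. Constants $c$ do not depend on $n$.

*Upper bound.* Let $T$ be diagonal, with its first $r_0$ entries equal to $n^{1/4}$ and the others equal to $1$. For $\hat C=TCT^{-1}$,

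$$\mathbb E\,\hat C^\top\hat C=X^2+\frac{\sigma^2}n\operatorname{tr}(T^2)\,T^{-2}=\operatorname{diag}(s_1^2,\dots,s_{r_0}^2,\sigma^2,\dots,\sigma^2)+O(n^{-1/2}).$$

For $M\succeq0$ and a random vector $y$,

$$\mathbb E\det(M+yy^\top)=\det M+\operatorname{tr}\big(\operatorname{adj}(M)\,\mathbb Eyy^\top\big)\le\det(M+\mathbb Eyy^\top).$$

Apply this to the independent rows of $\hat CU$, one at a time, where $U$ is any $n\times l$ orthonormal matrix. We obtain

$$\mathbb E\operatorname{vol}(\hat CU)^2\le\det\big(U^\top\mathbb E[\hat C^\top\hat C]\,U\big)\le(\tau_1\cdots\tau_l)^2(1+cn^{-1/2}).$$

By iteration, every fixed $n\times l$ matrix $E$ satisfies

$$\mathbb E\operatorname{vol}(T\Phi_kE)^2\le\operatorname{vol}(TE)^2\,(\tau_1\cdots\tau_l)^{2k}(1+cn^{-1/2})^k.\tag{3.6}$$

Sum over all choices of $l$ columns of the identity, use Jensen's inequality, and let $k\to\infty$. This gives $\sum_{i\le l}\gamma_i\le\sum_{i\le l}\log\tau_i+O(n^{-1/2})$.

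*Lower bound from the noise.* Propagate an orthonormal frame $y_1,\dots,y_l$ by applying $C_j$ and then Gram–Schmidt. At each step, the $i$-th normalizing factor is the distance of $C_jy_i$ from the span of $C_jy_1,\dots,C_jy_{i-1}$.

Project onto an $(n-i)$-dimensional space orthogonal to these vectors and to $Xy_i$. This bounds the distance below by a variable with the law of $\sigma\chi_{n-i}/\sqrt n$, independent of the earlier steps. So $\gamma_1,\dots,\gamma_l$ are finite. For a random initial frame, Lemma 3.1 shows that $\gamma_i$ is the time average of the logarithm of the $i$-th factor. Hence

$$\gamma_i\ge\mathbb E\log(\sigma\chi_{n-i}/\sqrt n)=\log\sigma-o(1).$$

*Lower bound from the signal.* Suppose that $s_l>\sigma$. Let $E$ consist of the first $l$ columns of the identity, and set

$$L=\lceil n^{1/4}\rceil,\qquad W=\frac{\det(E^\top\Phi_LE)}{(s_1\cdots s_l)^L}.$$

Independence of the entries gives $\mathbb E\wedge^lC=\wedge^lX$, so $\mathbb EW=1$. Also $|\det(E^\top\Phi_LE)|\le\operatorname{vol}(T\Phi_LE)/\operatorname{vol}(TE)$, so (3.6) gives $\mathbb EW^2\le1+o(1)$. Thus $W\to1$ in probability.

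The variable $L^{-1}\log\|\wedge^l\Phi_L\|$ is at least $\log(s_1\cdots s_l)+L^{-1}\log|W|$. By the Gram–Schmidt bound, its negative part has second moment bounded uniformly in $n$. Writing $\alpha_k=\mathbb E\log\|\wedge^l\Phi_k\|$, we conclude that

$$\alpha_L/L\ge\log(s_1\cdots s_l)-o(1).$$

It remains to pass from $L$ steps to infinitely many. For fixed matrices $M$ and $M'$, let $V$ contain the leading $l$ right singular vectors of $M$, and let $U$ contain the leading $l$ left singular vectors of $M'$. Then

$$\|\wedge^l(MCM')\|\ge\|\wedge^lM\|\,\|\wedge^lM'\|\,|\det(V^\top CU)|.$$

The entries of $V^\top CU$ are independent Gaussians of variance $\sigma^2/n$. Conditionally on the preceding columns, each Gram–Schmidt factor of this matrix is at least the modulus of one such Gaussian. For standard Gaussian $\xi$ and any $a$ we have $\mathbb E\log|a+\xi|\ge\mathbb E\log|\xi|$. Hence $\mathbb E\log|\det(V^\top CU)|\ge-c\log n$.

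It follows that $\alpha_{j+k+1}\ge\alpha_j+\alpha_k-c\log n$, and so

$$\sum_{i\le l}\gamma_i\ge\frac{\alpha_L-c\log n}{L+1}\ge\log(s_1\cdots s_l)-o(1).$$

The two lower bounds together match the upper bound for every $l$. ∎

Combining this with Theorem 3.2 gives a sharp transition at $\lambda=\sigma$. For $\lambda<\sigma$ and large $n$ we have $q=r$. For $\lambda>\sigma$, with $\lambda$ different from every $s_i$, and for large $n$, the number $q$ equals the rank of the noise-free solution (1.2). The limit in (3.2) then also tends to its noise-free value. In contrast, the solution (1.2) for a single $X_k$ has rank $r$, with probability tending to one, for every $\lambda<2\sigma$.

## 4. Convergence for Slowly Varying Inputs

Let $X(t)$ be continuous on $[0,1]$, with singular values $s_i(t)$. Let $\lambda(t)$ be piecewise continuous, left-continuous, and bounded between positive constants. For each $N$ we run Algorithm 1, from the same $U_0$, with inputs satisfying

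$$\lambda_k=\lambda(k/N),\qquad \max_{k\le N}\|X_k-X(k/N)\|\to0\quad(N\to\infty).\tag{4.1}$$

The perturbations in (4.1) may tend to zero arbitrarily slowly.

We begin with the singular vectors, using a standard invariant cone argument. Suppose that $s_q>s_{q+1}$ on an interval $[0,t]$, and let $\theta<1$ be the maximum of $s_{q+1}/s_q$ there. Let $\Pi_j$ project onto the leading $q$ singular vectors of $X(j/N)$, left for even $j$ and right for odd $j$. Given $x_j\ne0$ and $x_{j+1}=C_jx_j$, write

$$a_j=\|\Pi_jx_j\|,\qquad b_j=\|\Pi_j^\perp x_j\|.$$

**Lemma 4.1.** *For all $K,\epsilon>0$ there is $\eta>0$ such that the following hold whenever $N$ is large, $j+1\le tN$ and $\|X_j-X(j/N)\|\le\eta$.*

*(a) If $b_j\le Ka_j$, then $a_{j+1}\ge e^{-\epsilon}s_q(j/N)\,a_j$ and $b_{j+1}/a_{j+1}\le\min\{K,\ \theta b_j/a_j+\epsilon\}$.*

*(b) If $b_j>Ka_j$, then $b_{j+1}\le(s_{q+1}(j/N)+\epsilon)\,b_j$.*

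*Proof.* The gap makes the left and right projectors uniformly continuous on $[0,t]$. Hence

$$a_{j+1}\ge s_q(j/N)\,a_j-\eta'\|x_j\|,\qquad b_{j+1}\le s_{q+1}(j/N)\,b_j+\eta'\|x_j\|,$$

where $\eta'\to0$ as $\eta\to0$ and $N\to\infty$. In case (a), use $\|x_j\|\le(1+K)a_j$ and the positive lower bound on $s_q$. We may assume that $\epsilon\le(1-\theta)K$, which gives the bound by $K$. In case (b), use $\|x_j\|\le(1+1/K)b_j$. ∎

For $q=0$ we set $\Pi_j=0$, and (b) holds trivially.

Call an index $i$ *active* at time $t>0$ if

$$s_i(t)>\lambda(t)\quad\text{and}\quad\int_\tau^t\log\frac{s_i(u)}{\lambda(u)}\,du>0\ \text{ for all }\tau\in[0,t).$$

Call it *inactive* if $s_i(t)\le\lambda(t)$ or if one of these integrals is negative. A time at which $i$ is neither is the right endpoint of an interval on which $i$ is inactive. There are therefore only countably many such times.

**Theorem 4.2.** *Let $t\in(0,1]$ and $0\le q\le r$. Suppose that $1,\dots,q$ are active at time $t$ and, if $q<r$, that $q+1$ is inactive. If $q\ge1$, suppose also that $s_q>s_{q+1}$ on $[0,t]$ and that $\Pi_0U_0$ has rank $q$. Then, as $N\to\infty$,*

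$$Z_{\lfloor tN\rfloor}\to\sum_{i\le q}\big(s_i(t)-\lambda(t)\big)\,u_i(t)v_i(t)^\top.$$

*Proof.* In the first two steps, $k\le tN$ is any sequence of integers with $k/N\to t$. Note that the norms $\|P_k\|$ are bounded.

*Step 1: the active components stay away from zero.* Assume $q\ge1$. Choose a $q$-dimensional space $\mathcal L\subset\operatorname{ran}U_0$ on which $\Pi_0$ is injective. For some $K$, all its vectors satisfy $b_0\le Ka_0$.

The average of $\log(s_q/\lambda)$ over $[\tau,t]$ is positive and continuous in $\tau$, and it has a positive limit as $\tau\to t$. It is therefore at least $3\kappa$ for some $\kappa>0$. For large $N$ this gives

$$\sum_{l=j}^{k-1}\log\frac{s_q(l/N)}{\lambda_l}\ge2\kappa(k-j)\qquad(0\le j\le k).$$

Indeed, the bound holds term by term when $j/N$ is near $t$. For the other $j$ it follows from uniform convergence of the Riemann sums.

Lemma 4.1(a) with $\epsilon=\kappa$ now shows that orbits starting in $\mathcal L$ satisfy

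$$\frac{\Lambda_k}{\Lambda_j}\|x_j\|\le(1+K)e^{-\kappa(k-j)}\|x_k\|.$$

By (2.1), $\|x\|_{P_k}\le c\|x\|$ on the $q$-dimensional space $\Phi_k\mathcal L$, with $c$ independent of $N$. Thus $d_q(k)\ge1/c$.

*Step 2: the other components vanish.* We claim that $\|\Pi_k^\perp P_k\|\to0$. If $q=r$, then $\operatorname{ran}P_k=\Phi_k\mathcal L$. On this space Lemma 4.1(a) gives $b_k/a_k\le\theta^kK+\epsilon/(1-\theta)$, for any fixed $\epsilon$ and large $N$. The claim follows.

If $q<r$, fix a small $K'>0$. Take $x_k$ with $\|x_k\|_{P_k}\le1$, and an orbit ending at $x_k$ that satisfies (2.2). If $b_k\le K'a_k$, then $b_k\le K'\|P_k\|$. Otherwise $b_j>K'a_j$ for all $j\le k$, by Lemma 4.1(a). Then Lemma 4.1(b) and (2.2) give

$$1\ge b_k^2\sum_{j<k}\lambda_j^{-2}\prod_{l=j}^{k-1}\left(\frac{\lambda_l}{s_{q+1}(l/N)+\epsilon}\right)^2.$$

The sum exceeds any given bound if $\epsilon$ is small and then $N$ is large. There are two cases.

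- If $s_{q+1}(t)\le\lambda(t)$, any prescribed number of final terms can each be made at least $\lambda(t)^{-2}/2$.
- If $\int_\tau^t\log(s_{q+1}/\lambda)<0$, the same holds with $s_{q+1}+\epsilon$ for small $\epsilon$, by monotone convergence. The term $j=\lfloor\tau N\rfloor$ then grows exponentially in $N$.

Since $K'$ was arbitrary, the claim follows. For $q=0$ this finishes the proof.

*Step 3: identification of the limit.* Let $k=\lfloor tN\rfloor$. Every subsequence has a further subsequence along which $k$ has fixed parity and $P_{k-j}\to Q_{-j}$ for every $j\ge0$. The matrices $Q_{-j}$ solve (1.5) with the constant inputs $X(t),\lambda(t)$. By Steps 1 and 2, their ranges are the leading $q$-dimensional singular subspaces of $X(t)$, and their nonzero eigenvalues lie in $[1/c,\|X(t)\|]$.

Another solution $Q^*$ with these ranges alternates between

$$\sum_{i\le q}(s_i-\lambda)u_iu_i^\top\quad\text{and}\quad\sum_{i\le q}(s_i-\lambda)v_iv_i^\top,$$

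evaluated at $t$. The numbers $\operatorname{rel}(Q_{-j},Q^*_{-j})$ are bounded. By Lemma 2.2(c), each forward step multiplies them by at most $\lambda(t)/s_q(t)<1$. Hence they all vanish. In particular $P_{k-1}\to Q^*_{-1}$, and the formula for $Z_k$ in (1.5) gives the result. ∎

The rank condition on $\Pi_0U_0$ holds almost surely. For a regularization path the theorem takes a simple form.

**Corollary 4.3.** *Let $X$ be fixed, with $s_r>s_{r+1}$, and let*

$$\mu(t)=\exp\Big(\frac1t\int_0^t\log\lambda(u)\,du\Big).$$

*If $\lambda$ is nonincreasing and $\mu(t)$ is not a singular value of $X$, then almost surely*

$$Z_{\lfloor tN\rfloor}\to\sum_{i\le r,\ s_i>\mu(t)}(s_i-\lambda(t))\,u_iv_i^\top.$$

*If $\lambda$ is nondecreasing, the limit is almost surely the soft SVD (1.2) with threshold $\lambda(t)$.*

*Proof.* In the first case, the average of $\log\lambda$ over $[\tau,t]$ is largest at $\tau=0$. So $i$ is active if $s_i>\mu(t)$ and inactive if $s_i<\mu(t)$. In the second case, $i$ is active if $s_i>\lambda(t)$ and inactive otherwise. Apply Theorem 4.2. ∎

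For example, suppose that $\lambda$ decreases geometrically from $\lambda(0)=s_1$. The $i$-th component should enter at $\lambda=s_i$, but it enters at $\lambda=s_i^2/s_1$. The corollary also covers a finite grid of thresholds with equally many steps at each. Increasing that number of steps does not recover the missing components, because the extra steps at the large thresholds shrink them further.

The gap hypothesis in Theorem 4.2 cannot be dropped. Take $n=m=r=2$, $\lambda=1$ and

$$X(t)=\operatorname{diag}(e^{3-4t},e^{4t-2}),\qquad X_k=X(k/N).$$

Then $s_1>\lambda$ throughout, so the index $1$ is always active. However, $P_0=I$, and the iteration splits into two scalar ones. Applying the theorem to each of them gives the limit $0$ for $3/4<t<1$.

## 5. Effect of the Delay on Matrix Completion

Let $Y$ be observed on a set of entries $\Omega$, with coordinate projection $\mathcal P_\Omega$, and define

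$$F_\lambda(Z)=\tfrac12\|\mathcal P_\Omega(Y-Z)\|_F^2+\lambda\|Z\|_*.$$

We consider softImpute-ALS [11] in the form in which each SVD step preserves the product $AB^\top$. This is the iteration (1.5) with

$$X_k=Z_k+\mathcal P_\Omega(Y-Z_k),\qquad P_0=(Z_0Z_0^\top)^{1/2},\qquad\operatorname{rank}Z_0\le r.$$

For each parity of $k$, the matrix $Z_{k+1}$ is a continuous function of $(Z_k,\lambda_k)$, and its rank is at most that of $Z_k$. We take $\lambda_k=\lambda(k/N)$, with $\lambda$ continuous and positive on $[0,1]$. Since $X_k$ depends on the iterate, we can no longer assume (4.1).

Fix $0\le q<r$. The function $F_\lambda$ is smooth on the manifold $\mathcal M_q$ of matrices of rank $q$. Let $Z^*(t)$ be a continuous path of critical points of $F_{\lambda(t)}$ on $\mathcal M_q$, each with positive definite Hessian on $\mathcal M_q$. For $q=0$ this means $Z^*=0$. We extend $\lambda$ and $Z^*$ as constants beyond $t=1$.

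In terms of the compact SVD $Z^*=USV^\top$, criticality means that

$$Z^*+\mathcal P_\Omega(Y-Z^*)=U(S+\lambda I)V^\top+R,\qquad U^\top R=0,\quad RV=0.\tag{5.1}$$

By (1.5), this is also the condition for $Z^*$ to be fixed by both the even and the odd step.

Let $\nu(t)=\|R(t)\|$. The subgradient condition for the nuclear norm shows that $Z^*(t)$ minimizes $F_{\lambda(t)}$ over all matrices if and only if $\nu(t)\le\lambda(t)$. We assume that $\nu>0$ on $[0,1]$ and that $\nu(0)<\lambda(0)$. We write

$$e_k=\|Z_k-Z^*(k/N)\|.$$

Note that $d_{q+1}(k)\le e_k$. The next lemma shows that the iterates follow $Z^*$ as long as $d_{q+1}$ is small.

**Lemma 5.1.** *For every $\delta>0$ there is $\delta_1\in(0,\delta)$ with the following property. For every $\delta_2\in(0,\delta_1]$ there are an even integer $L\ge2$ and $\eta>0$ such that, for large $N$ and even $k\le N$,*

$$e_k\le\delta_1,\ \ d_{q+1}(k)\le\eta\quad\Longrightarrow\quad\max_{0\le j\le L}e_{k+j}\le\delta,\ \ e_{k+L}\le\delta_2.$$

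*Proof.* We first recall the descent argument of [11]. For a compact SVD $Z_k=USV^\top$, put $A=US^{1/2}$ and $B=VS^{1/2}$. As a function of the factor being updated, the cost (1.1) with inputs $X_k,\lambda_k$ is strictly convex. It bounds $F_{\lambda_k}$ of the product from above, with equality at the current factors. So a step strictly decreases $F_{\lambda_k}$ unless it fixes $Z_k$.

By compactness and the Hessian assumption, there are $\delta_0,c>0$ with the following property for all $t$. Every matrix $Z$ of rank at most $q$ within $\delta_0$ of $Z^*(t)$ has rank $q$, is not critical unless $Z=Z^*(t)$, and satisfies

$$c\|Z-Z^*(t)\|^2\le F_{\lambda(t)}(Z)-F_{\lambda(t)}(Z^*(t))\le c^{-1}\|Z-Z^*(t)\|^2.$$

Let $\mathcal B_t(\alpha)$ be the set of these matrices for which the middle term is at most $\alpha$.

Freeze the threshold at $\lambda(t)$. Both steps fix $Z^*(t)$, are uniformly continuous on bounded sets, and increase neither the rank nor the cost. Thus $\mathcal B_t(\alpha)$ is invariant for all small $\alpha$, uniformly in $t$. Choose such an $\alpha$ for which $\mathcal B_t(\alpha)$ lies within $\delta/2$ of $Z^*(t)$. Then choose $\delta_1\in(0,\delta)$ so that $\mathcal B_t(\alpha)$ contains all matrices of rank at most $q$ within $2\delta_1$ of $Z^*(t)$.

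Given $\delta_2$, choose $\alpha'\in(0,\alpha)$ so that $\mathcal B_t(\alpha')$ lies within $\delta_2/2$ of $Z^*(t)$. Consider the compact set of pairs $(t,Z)$ with $Z\in\mathcal B_t(\alpha)$ and excess cost at least $\alpha'$. On this set the decrease of the cost over two steps is continuous and positive. Hence, for some even $L$ independent of $t$, a run of $L$ frozen steps maps $\mathcal B_t(\alpha)$ into $\mathcal B_t(\alpha')$.

Finally, let $t=k/N$ and $\eta\le\delta_1$. The rank-$q$ truncation of $Z_k$ is within $\eta$ of $Z_k$, so it belongs to $\mathcal B_t(\alpha)$. For small $\eta$ and large $N$, uniform continuity keeps the next $L$ true iterates within $\delta_2/4$ of the frozen iterates of this truncation. During these steps $Z^*$ moves by at most $\delta_2/4$. Both conclusions follow. ∎

Now define

$$J(t)=\int_0^t\log\frac{\nu(u)}{\lambda(u)}\,du.$$

Let $t_*$ be the first positive zero of $J$, or $t_*=1$ if there is none. The function $J$ is nonincreasing up to the time at which $Z^*$ ceases to be optimal, and it is negative at that time. So if optimality is lost before $t=1$, it is lost strictly before $t_*$.

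**Theorem 5.2.** *(a) There is $\delta_*>0$ such that, for every fixed $Z_0$ with $e_0\le\delta_*$ and all $0<t_0<t_1<t_*$,*

$$\max_{t_0N\le k\le t_1N}e_k\to0.$$

*(b) Suppose in addition that $\nu(t)$ is a simple singular value of $R(t)$ for all $t$, and let $K>0$. Then $\delta_*$ can be chosen so that the following also holds. Suppose that $\operatorname{ran}Z_0$ contains a vector $y_0\ne0$ that is orthogonal to the leading $q$ left singular vectors of $Z_0$ and makes an angle of at most $\arctan K$ with the leading left singular direction of $R(0)$. Then, whenever $0<t_1<t_*<t_2\le1$ and $J(t_2)>0$,*

$$\liminf_{N\to\infty}\ \max_{t_1N\le k\le t_2N}e_k>0.$$

*Proof.* In this proof $\Pi_k$ projects onto the leading $q$ eigenvectors of $P_k$, and $\hat\Pi_k$ projects onto $\operatorname{ran}(C_k\Pi_k)$. Let $R_k=R(k/N)^\top$ for even $k$ and $R_k=R(k/N)$ for odd $k$.

If $Z_k=Z^*(k/N)$, then (5.1) shows that $\hat\Pi_k^\perp C_k\Pi_k^\perp$ and $\Pi_{k+1}^\perp C_k\Pi_k^\perp$ both equal $R_k$. These matrices depend continuously on $(Z_k,\lambda_k)$ near the compact path. So there is a nondecreasing function $\omega$, with $\omega(0+)=0$, such that for small $e_k$

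$$\|\hat\Pi_k^\perp C_k\Pi_k^\perp-R_k\|\le\omega(e_k),\qquad\|\Pi_{k+1}^\perp C_k\Pi_k^\perp-R_k\|\le\omega(e_k).\tag{5.2}$$

Since $\hat\Pi_k$ has rank $q$ and $\hat\Pi_k^\perp C_k\Pi_k=0$, we obtain

$$d_{q+1}(k+1)\le\|\hat\Pi_k^\perp C_kf_{\lambda_k}(P_k)\|\le\frac{\nu(k/N)+\omega(e_k)}{\lambda_k}\,d_{q+1}(k).\tag{5.3}$$

*Part (a).* Choose $\delta,t_a>0$ and $\rho<1$ such that $(\nu+\omega(\delta))/\lambda\le\rho$ on $[0,t_a]$. Take $\delta_1,L,\eta$ from Lemma 5.1 with $\delta_2=\delta_1$, and set $\delta_*=\min\{\delta_1,\eta\}$. Apply the lemma and (5.3) to successive blocks of $L$ steps. For large $N$ and all $k\le t_aN$, this gives

$$e_k\le\delta,\qquad d_{q+1}(k)\le\rho^k\eta,\qquad e_k\le\delta_1\ \text{ if }L\text{ divides }k.\tag{5.4}$$

Fix $t_1<t_*$. Let $\delta'\le\delta$ be any positive number small enough that

$$\int_0^t\log\frac{\nu(u)+\omega(\delta')}{\lambda(u)}\,du<0\qquad(0<t\le t_1).$$

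Such numbers exist, because the integrand is negative on $[0,t_a]$ and $J$ is bounded away from zero on $[t_a,t_1]$. Let $\delta_1',L',\eta'$ be the constants of Lemma 5.1 for $\delta'$, with $\delta_2=\delta_1'$.

Apply the lemma once more for $\delta$, now with $\delta_2=\min\{\delta_1,\delta_1'\}$. By (5.4), its hypotheses hold at every sufficiently large fixed multiple of $L$. This gives an even $k_0$, independent of $N$, with $e_{k_0}\le\delta_1'$ and $d_{q+1}(k_0)\le\eta'$.

For large $N$ we have

$$\prod_{j=k_0}^{k-1}\frac{\nu(j/N)+\omega(\delta')}{\lambda_j}\le1\qquad(k_0\le k\le t_1N).$$

This holds factor by factor up to $t_aN$, and by convergence of the Riemann sums afterwards. The same block induction, now with blocks of length $L'$, therefore maintains $d_{q+1}\le\eta'$ and yields

$$e_k\le\delta'\qquad(k_0\le k\le t_1N).\tag{5.5}$$

Since $\delta'$ can be arbitrarily small, (a) follows.

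*Part (b).* Suppose that the maximum tends to zero along a subsequence. Along it, (5.4) and (5.5) give $e_k\le\delta$ for all $k\le t_2N$ when $N$ is large. Moreover, for every small $\delta'$ there is $k_0$ such that $e_k\le\delta'$ for $k_0\le k\le t_2N$ when $N$ is large.

Scale $y_0$ so that $\|y_0\|_{P_0}=1$, and define

$$y_{k+1}=\frac{\Pi_{k+1}^\perp C_k\,y_k}{\lambda_k+\|y_k\|}.$$

The projector $\Pi_{k+1}^\perp$ commutes with $P_{k+1}$. So (2.3) gives $y_k\in\operatorname{ran}P_k$ and $\|y_k\|_{P_k}\le1$ by induction. Since $\Pi_ky_k=0$,

$$\|y_k\|\le d_{q+1}(k)\le e_k\le\delta.\tag{5.6}$$

We apply Lemma 4.1(a) to the path $R(t)$, with index $1$ and with the matrices $\Pi_{k+1}^\perp C_k\Pi_k^\perp$. By (5.2), the lemma applies at every step with $\epsilon=1$, provided that $\delta$ was chosen small enough in terms of $K$. Thus $y_k$ stays in the cone of aperture $K$. Its component $a_k$ along the leading singular vector decreases by at most a fixed factor in each step.

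For any $\epsilon>0$, choosing $\delta'$ small enough gives the sharper bound

$$a_{k+1}\ge e^{-\epsilon}\,\frac{\nu(k/N)}{\lambda_k+\delta'}\,a_k\qquad(k_0\le k<\lfloor t_2N\rfloor).$$

Since $J(t_2)>0$, small values of $\epsilon$ and $\delta'$ force $a_{\lfloor t_2N\rfloor}\to\infty$. This contradicts (5.6). ∎

Thus, when $J$ changes sign at $t_*$, the iterates leave the rank-$q$ path at time $t_*$. They follow it until then even where $\nu>\lambda$, although there the cost could be lowered by adding a rank-one matrix that the rank restriction allows.

## 6. Conclusions and Future Work

With changing inputs, the RRSS algorithm compares $\log\lambda$ with growth rates accumulated over the run. For stationary inputs these rates are the Lyapunov exponents, and the dependence on the past helps to reject resampled noise. For slow inputs the same dependence delays the entry of components, and the delay persists as the variation becomes arbitrarily slow.

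For a fully observed matrix there are two simple remedies. A regularization path can be traversed with increasing $\lambda$, as in Corollary 4.3. Alternatively, one can soft-threshold the SVD of $C_kU_k$, a final step that is described as optional in [11]. When $s_r>s_{r+1}$ along the path, Lemma 4.1 shows that $\operatorname{ran}U_k$ tracks the correct subspace, so this step recovers (1.2).

Our results are for exact arithmetic and for runs in which $D$ is not reset. Theorem 5.2 is local, and it does not say where the iterates go after time $t_*$. A global description would have to follow a sequence of jumps between paths of different ranks. Paths along which singular values cross also remain open, and the example in Section 4 shows that they require a different law.
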